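\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Risk}{\mathfrak M}
\newcommand{\ox}{\overline x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}

\title{Exactly When Does Private Convex Learning\\ Escape the Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On unconstrained convex problems, the error of differentially private stochastic gradient descent (DP-SGD) can be independent of the dimension. Li et al.\ (2022) proved this for losses whose restricted Lipschitz coefficients $G_k$ decay quickly, and asked whether their bounds are minimax optimal. We prove a stronger upper bound, together with matching lower bounds for the empirical risk. The error of unregularized DP-SGD is controlled by one quantity, the \emph{offset Gaussian width} of the set of gradients. This bound implies theirs, removes its logarithmic loss, needs a number of steps that does not depend on the dimension, and remains small on problems where their bound is vacuous. Under concentrated privacy it is optimal up to constants for every symmetric convex gradient set of unknown orientation, and for every coefficient sequence. Under $(\eps,\delta)$-privacy it is optimal, in a wide parameter range, for all power laws $G_k\propto k^{-c}$ and all sequences satisfying a regularity condition. Dimension-independent private learning is possible if and only if $\sum_k G_k/\sqrt k<\infty$.
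\end{abstract}

\section{Introduction}

The noise that protects privacy during training has a norm that grows with the number of parameters. Even so, very large models can be fine-tuned privately at little cost in accuracy \cite{LTLH22}. One explanation is that the loss hardly responds to most directions, so that most of the noise is harmless.

Convex \emph{empirical risk minimization} (ERM) is a setting in which this explanation can be tested. Each of $n$ individuals holds a convex $G$-Lipschitz loss $f_j$ on $\R^d$, and a private algorithm must solve
\[
\text{minimize}_{x\in\R^d}\quad F(x)=\frac1n\sum_{j=1}^n f_j(x),
\]
starting within distance $D$ of a minimizer. Put $\tau=\sqrt{\log(1/\delta)}/(\eps n)$. The classical error bound is $GD\tau\sqrt d$ \cite{BST14}. Li, Liu, Hashimoto, Inan, Kulkarni, Lee and Thakurta \cite{LLH22} refined it for objectives whose gradients lie within distance $G_k$ of an unknown $k$-dimensional subspace, for each $k$. When $G_k\le Gk^{-c}$ with $c>1/2$, their bound is free of $d$. They left its optimality open. This leads to the question that we study:
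\begin{quote}\centering
\emph{Which property of the gradients sets the price of privacy,\\ and does DP-SGD pay more than it must?}
\end{quote}

Our answer uses no distinguished subspaces. What matters is how well some gradient can correlate with a Gaussian vector, after a quadratic charge for its length. Our contributions are as follows, and Table~\ref{tab} illustrates them.

\begin{itemize}
\item[(1)] We bound the excess empirical and population risks of DP-SGD by the offset Gaussian width of the gradient set (Theorems~\ref{thm:erm} and~\ref{thm:sco}). These bounds sharpen both main theorems of \cite{LLH22}. They use no regularizer, and $O(n^2)$ steps in place of $O(n^2+d\log^2d)$.
\item[(2)] We prove matching lower bounds on the excess empirical risk of every private algorithm (Theorems~\ref{thm:zcdp} and~\ref{thm:approx}). For ERM, this answers the question of \cite{LLH22}: their rate is optimal for $c>1/2$, and their bound is not optimal for $c\le1/2$.
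\item[(3)] We show that $\sum_kG_k/\sqrt k<\infty$ is necessary and sufficient for dimension-independence (Theorem~\ref{thm:threshold}). When the series diverges, every private algorithm has constant error in high enough dimension.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Problem & Bound of \cite{LLH22} & This paper\\
\midrule
$G_k=k^{-c}$, $c>\frac12$ & $\tau^{2c/(1+2c)}$ & the same, optimal\\
$G_k=k^{-1/2}\log^{-a}(ek)$, $1<a\le\frac32$ & unbounded in $d$ & $\sqrt\tau$\\
$G_k=k^{-1/2}$ & $\sqrt\tau\log^{3/4}(e+\tau d)$ & $\sqrt\tau\log^{1/2}(e+\tau d)$, optimal\\
$G_k=k^{-c}$, $0<c<\frac12$ & $\sqrt\tau\,d^{(1-2c)/4}\log^{1/2}(e+\tau d^{c+1/2})$ & $\sqrt\tau\,d^{(1-2c)/4}$, optimal\\
$f_j(x)=\|x-z_j\|_\infty$ & at best $\min\{1,\tau\sqrt d\}$ & $\sqrt\tau\log^{1/4}(e+\tau d)$\\
\bottomrule
\end{tabular}
\caption{Excess empirical risk for $G=D=1$, up to constants. Each entry may be capped at $\min\{1,\tau\sqrt d\}$. Optimality refers to the capped rate, in the range of Theorem~\ref{thm:approx}.}
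\label{tab}
\end{table}

\section{Preliminaries}

This section fixes notation, describes the problems and the algorithm, and states the bound that we improve.

\paragraph{Notation \& Terminology.}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript indicates what else the constant may depend on. The letter $Z$ denotes a standard Gaussian vector. For a compact convex set $K\ni0$, let
\[
h_K(x)=\max_{g\in K}\ip gx,\qquad w(K)=\E h_K(Z),\qquad \rad(K)=\max_{g\in K}\|g\|.
\]
We use three standard Gaussian estimates.
\begin{itemize}
\item An $L$-Lipschitz function of $Z$ has variance at most $L^2$. It deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/(2L^2)}$ \cite{BLM13}.
\item For $Z\in\R^q$, $\Pr[\|Z\|^2\le q-2\sqrt{qt}]\le e^{-t}$ \cite{LM00}.
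\item A $q\times p$ standard Gaussian matrix has norm above $\sqrt q+\sqrt p+t$ with probability at most $e^{-t^2/2}$ \cite{DS01}.
\end{itemize}

\subsection{Private Empirical Risk Minimization and Stochastic Convex Optimization}

We identify a record with its loss. A dataset $\cD=(f_1,\dots,f_n)$ is thus a tuple of convex $G$-Lipschitz functions on $\R^d$, with average $F=F(\cdot;\cD)$. The \emph{excess empirical risk} of an output $x$ is $\E F(x)-\min F$. In stochastic convex optimization the records are drawn i.i.d.\ from a distribution $\cP$, and the \emph{excess population risk} is defined in the same way from $F(x;\cP)=\E_{f\sim\cP}f(x)$.

\begin{definition}[Privacy]
Let $P,Q$ be the output laws of an algorithm on two datasets that differ in one record. The algorithm is \emph{$(\eps,\delta)$-DP} if always $P(E)\le e^\eps Q(E)+\delta$ for all events $E$. It is \emph{$\rho$-zCDP} (zero-concentrated DP) if always $\mathrm D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha>1$, where $\mathrm D_\alpha$ is the R\'enyi divergence.
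\end{definition}

Adding $\cN(0,v I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. The parameter $\rho$ adds under adaptive composition, and is multiplied by $b^2$ for groups of $b$ records \cite{BS16}. For datasets that differ in $b$ records, the two notions give, respectively,
\begin{equation}\label{eq:group}
P(E)\le e^{b\eps}\big(Q(E)+b\delta\big)
\qquad\text{and}\qquad
P(E)^2\le e^{2\rho b^2}Q(E).
\end{equation}
The first follows by iterating the definition. The second follows from Cauchy--Schwarz and the case $\alpha=2$.

\subsection{Differentially Private Stochastic Gradient Descent}

We analyze DP-SGD \cite{SCS13,BST14,ACG16} with neither projection nor regularization. Fix a measurable choice of subgradients $\nabla f_j$. Starting from a public point $x^{(0)}$, for $t=1,\dots,T$ draw $j_t$ uniformly from $[n]$ and $\zeta_t\sim\cN(0,\sigma^2I_d)$, all independently, and set
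\[
x^{(t)}=x^{(t-1)}-\eta\big(\nabla f_{j_t}(x^{(t-1)})+G\zeta_t\big).
\]
The output is $\ox=\frac1T\sum_{t=0}^{T-1}x^{(t)}$. The \emph{full-batch} version uses $\frac1n\sum_j\nabla f_j$ in place of $\nabla f_{j_t}$.

\begin{lemma}[{\cite{KLL21}; see \cite[Lemma 2.4]{LLH22}}]\label{lem:privacy}
There are constants $c_1>0$ and $c_2\ge1$ with the following property. If $n\ge10$, $\eps<c_1T/n^2$, $\delta\in(0,\frac12]$ and $\sigma\ge c_2\sqrt{T\log(1/\delta)}/(\eps n)$, then the iterates of DP-SGD are $(\eps,\delta)$-DP.
\end{lemma}

Unless stated otherwise, the \emph{noise level} is $\nu=G\tau=G\sqrt{\log(1/\delta)}/(\eps n)$.

\subsection{On the Dimension Dependence under Restricted Lipschitz Continuity}

\begin{definition}[Restricted Lipschitz Continuity \cite{LLH22}]
Let $G=G_0\ge G_1\ge\cdots$, with $G_k=0$ for $k\ge d$. A convex function $F$ is \emph{restricted Lipschitz} with coefficients $\{G_k\}$ if, for each $0\le k\le d$, some orthogonal projection $P_k$ of rank $k$ satisfies $\|(I-P_k)g\|\le G_k$ for every subgradient $g$ of $F$ at every point.
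\end{definition}

The condition concerns only the average loss, and the projections may depend on the data. The main theorem of Li et al.\ \cite[Theorem 3.3]{LLH22} states that for each $k\in[d]$, regularized DP-SGD with $T=\Theta(n^2+d\log^2d)$ has excess empirical risk
\begin{equation}\label{eq:old}
\lesssim D\nu\sqrt k+D\Big(\sum_{s\ge1}s^2\,2^sG_{2^{s-1}k}^2\Big)^{1/2}.
\end{equation}
Their population bound has the additional term $GD/\sqrt n$. We will replace \eqref{eq:old} by $D\Phi(\nu)$, where
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\min_{k\in[d]}\big\{\nu\sqrt k+\Sigma_k\big\},
\qquad
\Sigma_k=\sum_{s\ge1}2^{s/2}G_{2^{s-1}k}.
\end{equation}
Note that $\nu\le\Phi(\nu)\le\nu\sqrt d$. To pass between dyadic and ordinary sums, we use the following consequence of monotonicity. For every integer $p\ge1$,
\begin{equation}\label{eq:condense}
\sum_{p\le j<2p}\frac{G_j}{\sqrt j}\ \le\ \sqrt p\,G_p\ \le\ 2\sum_{p/2<j\le p}\frac{G_j}{\sqrt j}.
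\end{equation}

\section{Dimension-Independence via Offset Gaussian Width}

We first define the complexity measure and state the two upper bounds. An overview of the argument and the full proofs follow.

\begin{definition}[Gradient Body and Offset Width]
The \emph{gradient body} $K_F$ is the closed convex hull of $0$ and all subgradients of $F$. The \emph{offset Gaussian width} of a compact convex set $K\ni0$ is
\[
\omega(K;\nu)=\Big(\E\max_{g\in K}\big\{2\nu\ip Zg-\|g\|^2\big\}\Big)^{1/2}.
\]
\end{definition}

Quantities of this form come from the theory of least squares \cite{Cha14,LRS15}. The offset width is rotation invariant, is monotone in $K$, and satisfies $\omega(K;\nu)^2\le2\nu\,w(K)$. For $a\ge1$, the inclusion $K/a\subseteq K$ gives
\begin{equation}\label{eq:scale}
\omega(K;a\nu)=a\,\omega(K/a;\nu)\le a\,\omega(K;\nu).
\end{equation}

\subsection{Bounds for Excess Empirical Loss}

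The first bound below holds for every dataset. The other two specialize it to restricted Lipschitz losses and to power laws.

\begin{theorem}[Excess Empirical Loss]\label{thm:erm}
Let $n\ge10$, $\eps\in(0,10]$ and $\delta\in(0,\frac12]$, and fix $R\ge\nu$. With $T=\Theta(n^2)$, $\sigma=c_2\tau\sqrt T$ and $\eta=D/(RT)$, DP-SGD is $(\eps,\delta)$-DP. For every dataset and every $u$ with $\|u-x^{(0)}\|\le D$,
\begin{equation}\label{eq:main}
\E F(\ox)-F(u)\lesssim D\Big(R+\frac{\omega(K_F;\nu)^2}{R}\Big).
\end{equation}
If $F$ is restricted Lipschitz with coefficients $\{G_k\}$, the choice $R=\Phi(\nu)$ gives
\begin{equation}\label{eq:mainRL}
\E F(\ox)-F(u)\lesssim D\,\Phi(\nu).
\end{equation}
If also $G_k=Gk^{-c}$ for $1\le k<d$, and $\tau\le1$, then $\Phi(\nu)\asymp_cG\min\{\tau\sqrt d,\mathcal R_c\}$, where
\begin{equation}\label{eq:power}
\mathcal R_c=
\begin{cases}
\tau^{2c/(1+2c)}, & c>1/2,\\
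\sqrt{\tau\log(e+\tau d)}, & c=1/2,\\
\sqrt\tau\,d^{(1-2c)/4}, & 0<c<1/2.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
By Cauchy--Schwarz, $\Sigma_k\le\frac{\pi}{\sqrt6}(\sum_ss^22^sG^2_{2^{s-1}k})^{1/2}$. Hence \eqref{eq:mainRL} implies \eqref{eq:old}. For $G_k=Gk^{-1/2}\log^{-a}(ek)$, the bound \eqref{eq:old} stays bounded as $d\to\infty$ only if $a>3/2$, while \eqref{eq:mainRL} does so for all $a>1$. The general bound \eqref{eq:main} can be polynomially smaller than either (Section~\ref{sec:examples}).
\end{remark}

\subsection{Bounds for Excess Population Loss}

\begin{theorem}[Excess Population Loss]\label{thm:sco}
Let $n,\eps,\delta,T,\sigma$ be as in Theorem~\ref{thm:erm}, and let $\cD\sim\cP^n$. Suppose that $R\ge\nu$ and $R^2\ge\E_\cD\,\omega(K_{F(\cdot;\cD)};\nu)^2$. With $\eta=D/(T\sqrt{R^2+G^2/n})$, DP-SGD is $(\eps,\delta)$-DP, and for every fixed $u$ with $\|u-x^{(0)}\|\le D$,
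\[
\E F(\ox;\cP)-F(u;\cP)\lesssim\frac{GD}{\sqrt n}+DR.
\]
If $F(\cdot;\cD)$ is almost surely restricted Lipschitz with coefficients $\{G_k\}$, one may take $R=\Phi(\nu)$.
\end{theorem}

\subsection{Overview of Proof Techniques}

The usual analysis of SGD telescopes the squared distance to $u$. The noise adds a term proportional to $d$, and the final term $-\E\|x^{(T)}-u\|^2$ is discarded.

We keep that term. Since there is no projection, the displacement $x^{(T)}-x^{(0)}$ is the accumulated noise minus $\eta T$ times an average gradient. Its expected squared norm therefore contains the same multiple of $d$, and the two terms cancel exactly. What remains is the correlation of the accumulated noise with the average gradient, minus the squared length of that gradient. Up to a martingale error, the average gradient lies in $K_F$, so the offset width bounds the remainder.

Subspaces enter only afterwards, when we estimate the width of a restricted Lipschitz loss. For that step we use the dyadic decomposition of \cite{LLH22}.

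\subsection{Proof of Theorem~\ref{thm:erm}}

\begin{lemma}\label{lem:sgd}
Let $H=\eta T$ and $\lambda=G\sigma/\sqrt T$. For DP-SGD and for its full-batch version, every $u$ with $\|u-x^{(0)}\|\le D$ satisfies
\[
\E F(\ox)-F(u)\le\frac{2D^2}H+2H\,\omega(K_F;\lambda)^2+\frac{HG^2}T.
\]
\end{lemma}

\begin{proof}
Let $g_t$ be the subgradient used in step $t$, and let $\bar g_t=\frac1n\sum_j\nabla f_j(x^{(t-1)})\in\partial F(x^{(t-1)})$. Put $a=x^{(0)}-u$. Expanding one step gives
\[
\E\|x^{(t)}-u\|^2\le\E\|x^{(t-1)}-u\|^2-2\eta\,\E\ip{\bar g_t}{x^{(t-1)}-u}+\eta^2G^2+\eta^2G^2\sigma^2d.
\]
Summing over $t$ and using convexity, we obtain
\begin{equation}\label{eq:telescope}
2H\big(\E F(\ox)-F(u)\big)\le\|a\|^2-\E\|x^{(T)}-u\|^2+\frac{H^2G^2}T+H^2\lambda^2d.
\end{equation}

To evaluate the last iterate, define
\[
\bar g=\frac1T\sum_t\bar g_t\in K_F,\qquad
M=\frac1T\sum_t(g_t-\bar g_t),\qquad
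Z=-\frac1{\sigma\sqrt T}\sum_t\zeta_t\sim\cN(0,I_d).
\]
Given all of $\zeta_1,\dots,\zeta_T$ and $j_1,\dots,j_{t-1}$, the vector $g_t-\bar g_t$ has mean zero and second moment at most $G^2$. Hence $\E[M\mid Z]=0$ and $\E\|M\|^2\le G^2/T$. Since $x^{(T)}-u=a-H(\bar g+M)+H\lambda Z$, it follows that
\[
\E\|x^{(T)}-u\|^2=\|a\|^2-2H\,\E\ip a{\bar g}+H^2\E\|\bar g+M\|^2-2H^2\lambda\,\E\ip Z{\bar g}+H^2\lambda^2d.
\]
When this is substituted into \eqref{eq:telescope}, the terms $H^2\lambda^2d$ cancel. We also have
\[
2H\ip a{\bar g}\le4D^2+\tfrac14H^2\|\bar g\|^2,
\qquad
\|\bar g+M\|^2\ge\tfrac12\|\bar g\|^2-\|M\|^2.
\]
Therefore
\[
2H\big(\E F(\ox)-F(u)\big)\le4D^2+4H^2\,\E\big[2\lambda\ip Z{\bar g/4}-\|\bar g/4\|^2\big]+\frac{2H^2G^2}T.
\]
As $\bar g/4\in K_F$, the expectation on the right is at most $\omega(K_F;\lambda)^2$.
\end{proof}

\begin{lemma}\label{lem:width}
If $F$ is restricted Lipschitz with coefficients $\{G_k\}$, then
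\[
\omega(K_F;\nu)^2\le\nu^2k+2\nu\sqrt k\,\Sigma_k\qquad\text{for all }k\in[d]\text{ and }\nu>0.
\]
In particular, $\omega(K_F;\nu)\le\Phi(\nu)$. Moreover, $w(K_F)\le G+\Sigma_1$.
\end{lemma}

\begin{proof}
Set $P_j=I$ for $j>d$, and let $V_s$ be the sum of the ranges of $P_k,P_{2k},\dots,P_{2^sk}$. Let $Q_0=P_k$. For $s\ge1$, let $Q_s$ be the orthogonal projection onto $V_s\cap V_{s-1}^\perp$. Then $\sum_sQ_s=I$, and $Q_s$ has rank at most $2^sk$.

For $s\ge1$ we have $Q_s=Q_s(I-P_{2^{s-1}k})$. So $\|Q_sg\|\le G_{2^{s-1}k}$ for all subgradients $g$, and hence for all $g\in K_F$. For such $g$, completing the square in $Q_0g$ gives
\[
2\nu\ip Zg-\|g\|^2\le\nu^2\|Q_0Z\|^2+2\nu\sum_{s\ge1}G_{2^{s-1}k}\|Q_sZ\|.
\]
The first claim follows from $\E\|Q_0Z\|^2=k$ and $\E\|Q_sZ\|\le\sqrt{2^sk}$. Its right side is at most $(\nu\sqrt k+\Sigma_k)^2$, which gives the second. For the third, take $k=1$ and use $\ip Zg\le G\|Q_0Z\|+\sum_{s\ge1}G_{2^{s-1}}\|Q_sZ\|$.
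\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $T=\lceil(1+10/c_1)n^2\rceil$. Lemma~\ref{lem:privacy} gives privacy. In Lemma~\ref{lem:sgd} we have $H=D/R$, $\lambda=c_2\nu$ and $G^2/T\le G^2/n^2\lesssim\nu^2\le R^2$. Together with \eqref{eq:scale}, this proves \eqref{eq:main}. Lemma~\ref{lem:width} then gives \eqref{eq:mainRL}.

For a power law, $\Sigma_d=0$. For $k<d$, summing a geometric progression shows that $\Sigma_k/G$ has order
\[
k^{-c},\qquad k^{-1/2}\log(ed/k),\qquad k^{-1/2}d^{1/2-c}
\]
in the three cases of \eqref{eq:power}. Each expression decreases in $k$ and equals $d^{-c}$ at $k=d$. If $\tau\sqrt d\le d^{-c}$, then $\Phi(\nu)/G\asymp_c\tau\sqrt d\le\mathcal R_c$. Otherwise the increasing term $\tau\sqrt k$ meets the decreasing one at a point $k\asymp\mathcal R_c^2/\tau^2$ of $[1,d]$, and $\Phi(\nu)/G\asymp_c\mathcal R_c\lesssim\tau\sqrt d$.
\end{proof}

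\subsection{Proof of Theorem~\ref{thm:sco}}

As in \cite{LLH22}, we combine the empirical bound with the stability estimate of \cite{BFGT20}, whose short proof we include.

\begin{proof}
Replace record $i$ by a fresh sample, and run DP-SGD on both datasets with the same indices and noise. Let $X_t$ be the distance between the two iterates at time $t$. Subgradients of a convex function are monotone, so
\[
X_t^2\le X_{t-1}^2+4\eta^2G^2+4\eta GX_{t-1}\mathbf 1[j_t=i].
\]
Thus $V=\max_{t\le T}(\E X_t^2)^{1/2}$ satisfies $V^2\le4\eta^2G^2T+4\eta GTV/n$. Since $T\ge n^2$, this gives $V\le2\eta G\sqrt T+4\eta GT/n\le6HG/n$, where $H=\eta T$.

By exchangeability, $\E[F(\ox;\cP)-F(\ox;\cD)]$ is the average over $i$ of the expected difference between the losses of the two outputs on the fresh sample \cite[Lemma 7]{BE02}. It is therefore at most $6HG^2/n$. Adding Lemma~\ref{lem:sgd}, averaged over $\cD$, bounds the excess population risk by a constant times $D^2/H+H(R^2+G^2/n)$. The stated $\eta$ balances these terms. Privacy follows from Lemma~\ref{lem:privacy}, and the last claim from Lemma~\ref{lem:width}.
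\end{proof}

\section{Optimality of the Bounds}

Fix coefficients $\{G_k\}$. Call a dataset \emph{admissible} if $F$ is restricted Lipschitz with these coefficients and has a minimizer within distance $D$ of $x^{(0)}$. This is the setting of \eqref{eq:old}. Let $\Risk_{\eps,\delta}$ be the infimum, over $(\eps,\delta)$-DP algorithms, of the worst excess empirical risk on admissible datasets. Define $\Risk_\rho$ in the same way for $\rho$-zCDP. As with DP-SGD, privacy is required on all datasets of convex $G$-Lipschitz losses. There is no limit on computation.

\subsection{Lower Bounds for Excess Empirical Loss}

Under concentrated privacy, the offset width gives the exact answer for every symmetric shape of the gradient set.

\begin{theorem}[Concentrated Privacy]\label{thm:zcdp}
Let $\rho\in(0,1]$, and in this theorem put $\nu=G/(n\sqrt\rho)$. Let $K=-K$ be compact and convex with $0<\rad(K)\le G$. Consider the datasets for which $K_F\subseteq UK$ for some orthogonal matrix $U$, and $F$ has a minimizer within distance $D$ of $x^{(0)}$. Their minimax excess empirical risk under $\rho$-zCDP is
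\[
\asymp D\min\{\rad(K),\,\omega(K;\nu)\}.
\]
Moreover, $\Risk_\rho\asymp D\min\{G,\Phi(\nu)\}$ for every coefficient sequence.
\end{theorem}

The next two theorems concern $(\eps,\delta)$-DP, with $\nu=G\tau$ as before.

\begin{theorem}[Approximate Privacy]\label{thm:approx}
There is a constant $C$ such that the following holds. Let $n\ge C$, $\eps\in(0,10]$ and $0<\delta\le n^{-1.1}$. Put
\begin{equation}\label{eq:rk}
r=\min\{G,\Phi(\nu)\},\qquad k_*=\big\lfloor r^2/(4\nu^2)\big\rfloor,
\end{equation}
and suppose that $k_*\ge C\log(1/\delta)$. Then $\Risk_{\eps,\delta}\asymp Dr$ in each of these cases:
\begin{itemize}
\item[(i)] $\sqrt j\,G_j\ge r\sqrt{\log_2k_*}$ for all $j\in[k_*]$;
\item[(ii)] $G_j=Gj^{-c}$ for $1\le j<d$, where $c>0$. Here $C$ and the implied constants may depend on $c$.
\end{itemize}
\end{theorem}

\begin{remark}
The number $k_*$ is the effective dimension of the problem. Some lower bound on it is needed: when $d\ll\log(1/\delta)$, pure DP already achieves error $O(GDd/(\eps n))\ll D\nu\sqrt d$ \cite{BST14}.
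\end{remark}

\begin{theorem}[Threshold for Dimension-Independence]\label{thm:threshold}
Fix an infinite sequence $G=G_0\ge G_1\ge\cdots\ge0$, and in dimension $d$ use its terms $G_0,\dots,G_{d-1}$. Let $\Lambda=\sum_{j\ge1}G_j/\sqrt j$. Let $n\ge C$ for an absolute constant $C$, let $\eps\in(0,10]$, and let $e^{-\eps n}\le\delta\le n^{-1.1}$.
\begin{itemize}
\item[(a)] If $\Lambda<\infty$, then DP-SGD has excess empirical risk $\lesssim D(\nu+\sqrt{\nu\Lambda})$ in every dimension.
\item[(b)] If $\Lambda=\infty$, then $\Risk_{\eps,\delta}\ge GD/40$ for all sufficiently large $d$.
\end{itemize}
\end{theorem}

\subsection{Overview of Proof Techniques}

Each hard instance rewards progress along a secret direction and charges a small seminorm penalty. A private output can have only a small correlation with the secret direction. To make progress it must therefore be very long, and then it pays the penalty.

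Under zCDP, one random rotation hides both the direction and the seminorm. This fails under $(\eps,\delta)$-DP, where a record shared by many individuals can be released exactly. We therefore give each small group of individuals its own noisy copy of the direction, and use a fingerprinting argument \cite{BUV14,DSS15,SU16}. The argument must hold with high probability, since an event of probability $\delta$ could dominate the expected correlation when $d$ is huge.

It remains to make all scales in $\Sigma_k$ contribute at once. Scales near $k_*$ receive separate instances on disjoint coordinates. For distant scales, each group receives its own random seminorm, which privacy hides from the algorithm.

In the proofs we rescale and translate so that $G=D=1$ and $x^{(0)}=0$. We need two elementary facts. First, suppose that $\gamma_s$ is nonincreasing and eventually zero, and that $q_{s+1}\ge2q_s>0$. Summation by parts and $1-2^{-1/2}\ge\frac14$ give
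\begin{equation}\label{eq:abel}
\sum_s\sqrt{q_s}\,(\gamma_s-\gamma_{s+1})\ge\frac14\sum_s\sqrt{q_s}\,\gamma_s.
\end{equation}
Second, for any $\nu>0$, define $r$ and $k=k_*$ by \eqref{eq:rk}, and suppose that $k\ge1$. Then $k\le d/4$ and $\Sigma_k\ge\Phi(\nu)-\nu\sqrt k\ge r/2$. Consequently,
\begin{equation}\label{eq:scales}
\sum_{s\ge1}2^{s/2}\gamma_s\ge\frac r2,
\qquad\text{where } p_s=2^{s-1}k\text{ and }\gamma_s=\min\{r,G_{p_s}\}.
\end{equation}
Indeed, either some $\gamma_s$ equals $r$, or the sum equals $\Sigma_k$.

\subsection{Proof of Theorem~\ref{thm:zcdp}}

\begin{proof}
\textbf{Upper bounds.} Returning $0$ has error at most $\rad(K)$. The full-batch algorithm with $\sigma=\sqrt{2T/\rho}/n$ is $\rho$-zCDP and has $\lambda=\sqrt2\,\nu$. Take $H=1/\omega(K;\nu)$ and $T\ge H^2$. Lemma~\ref{lem:sgd} and \eqref{eq:scale} then give error $\lesssim\omega(K;\nu)$. The upper bound on $\Risk_\rho$ follows in the same way, using Lemma~\ref{lem:width}.

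\medskip\noindent
\textbf{Localizing the body.} Let $r_0=\min\{\rad(K),\omega(K;\nu)\}$, let $L=\{g/r_0:g\in K,\ \|g\|\le r_0\}$, and let $W=w(L)$. The symmetric set $L$ contains a unit vector $u$, so $W^2\ge2/\pi$. For $g\in K$ we have $g/\max\{r_0,\|g\|\}\in L$, and hence
\[
2\nu\ip Zg-\|g\|^2\le2\nu r_0h_L(Z)+\nu^2h_L(Z)^2.
\]
Since $\E h_L(Z)^2\le W^2+1\le3W^2$, we get $r_0^2\le2\nu r_0W+3\nu^2W^2$. Thus $r_0\le3\nu W$.

\medskip\noindent
\textbf{The instance.} Let $U$ be a uniformly random orthogonal matrix, and let $N=\lceil r_0n/48\rceil\le n$. Take $N$ records equal to $\frac{r_0n}{48N}h_L(U^\top x-u)$, and let the rest be zero. The records are $1$-Lipschitz. Their average $F(x)=\frac{r_0}{48}h_L(U^\top x-u)$ has minimum $0$ at the unit vector $Uu$, and $K_F\subseteq UK$. Also $N\sqrt\rho\le1+W/16$, so
\[
2\rho N^2\le4+W^2/64.
\]

Let $E$ be the event that the output $x$ satisfies $h_L(y-u)\le\frac12$, where $y=U^\top x$. Outside $E$, the error is at least $r_0/96$. On $E$ we have $\ip uy\ge\frac12$, because $-u\in L$, and $h_L(y)\le\frac32$. Thus $E$ implies both $\ip uy>0$ and $h_L(y)\le3\ip uy$. These two conditions depend only on the direction of $y$.

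Let $P$ be the joint law of $(U,x)$. Let $Q$ be the joint law when the algorithm is run on the all-zero dataset instead. Under $Q$, the direction of a nonzero $y$ is uniform. The function $h_L(Z)-3\ip uZ$ is $4$-Lipschitz with mean $W$, so
\[
Q(E)\le\min\{\tfrac12,\,e^{-W^2/32}\}.
\]
Apply \eqref{eq:group} for each $U$, and average using Jensen's inequality. If $W^2\ge384$, then $P(E)^2\le e^{4-W^2/64}\le e^{-2}$. Otherwise, exchanging the two datasets gives $\frac14\le Q(E^c)^2\le e^{10}P(E^c)$. In both cases $P(E^c)\gtrsim1$, so the risk is $\gtrsim r_0$.

\medskip\noindent
\textbf{Coefficient sequences.} Let $K$ be the set of $g$ with $\|(g_{j+1},\dots,g_d)\|\le G_j$ for all $0\le j<d$. It has radius $1$, and $K_F\subseteq UK$ makes $F$ restricted Lipschitz. So it suffices to prove $\omega(K;\nu)\gtrsim r$, with $r$ and $k=k_*$ as in \eqref{eq:rk}.

We find a symmetric convex set $L'\subseteq K$ with $\rad(L')\le r$ and $w(L')\gtrsim r^2/\nu$. If $k=0$, then $r<2\nu$ and the segment $[-r,r]e_1$ works. Otherwise take the Minkowski sum $L'=\sum_s(\gamma_s-\gamma_{s+1})B^{p_s}$, where $B^p$ is the unit ball of the first $p$ coordinates. Its radius is $\gamma_1\le r$. It lies in $K$ because $\sum_{s:p_s>j}(\gamma_s-\gamma_{s+1})\le G_j$. By \eqref{eq:abel} and \eqref{eq:scales},
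\[
w(L')\gtrsim\sum_s\sqrt{p_s}\,(\gamma_s-\gamma_{s+1})\gtrsim r\sqrt k\gtrsim r^2/\nu.
\]
Finally, restricting the maximum to $tL'$ gives $\omega(K;\nu)^2\ge2\nu t\,w(L')-t^2r^2$ for all $t\in[0,1]$. For a small constant $t$, this is $\gtrsim r^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:approx} and~\ref{thm:threshold}}

Throughout this subsection, $n$ exceeds a large constant, $\eps\le10$ and $\delta\le n^{-1.1}$. Put
\[
\ell=\log(1/\delta),\qquad b=\lceil\ell/(100\eps)\rceil,\qquad \mu=b/n\asymp\nu\sqrt\ell.
\]
Records will come in groups of $b$ identical copies, so each group has weight $\mu$ in $F$. Records that are not specified are zero.

We check restricted Lipschitz continuity as follows. Suppose that every subgradient of $F$ can be written as $g_1+g_2+\cdots$, where $\|g_i\|\le r_i$ and $g_i$ lies in a fixed subspace $V_i$. If $\dim(V_1+\dots+V_i)\le d_i$, we say that $F$ has \emph{layers} $(d_i,r_i)$. A $1$-Lipschitz $F$ is then restricted Lipschitz provided that
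\begin{equation}\label{eq:layers}
\sum_{i:\,d_i>j}r_i\le G_j\qquad\text{for }1\le j<d.
\end{equation}
To see this, choose $P_j$ whose range contains $V_1+\dots+V_i$ for the last $i$ with $d_i\le j$.

\paragraph{The basic block.}
A block has parameters $p,N\ge1$ and $\beta\in(0,1]$ such that
\[
m:=N\mu\le1,\qquad A:=40N\sqrt\ell/\beta\le\sqrt p.
\]
It uses i.i.d.\ random seminorms $h_1,\dots,h_N$ on $\R^p$ that satisfy
\begin{equation}\label{eq:seminorm}
\Pr\big[h_i(v)<A/\sqrt p\big]\le\delta\qquad\text{for every fixed unit vector }v.
\end{equation}
Independently, draw $\theta,\xi_1,\dots,\xi_N$ i.i.d.\ from $\cN(0,I_p)$, and define
\[
y_i=\frac{\theta+\beta\xi_i}{\sqrt p},\qquad
\phi_i(x)=\frac14\Big[\big(\tfrac12-\ip{y_i}x\big)_++\big(h_i(x)-1\big)_+\Big],\qquad
\Psi=\mu\sum_{i=1}^N\phi_i.
\]
Group $i$ consists of $b$ copies of $\phi_i$ if $\phi_i$ is $1$-Lipschitz, and of $b$ zero losses otherwise.

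\begin{lemma}[Geometry of a Block]\label{lem:geometry}
With probability at least $1-e^{-p/64}$ over $\theta,\xi_1,\dots,\xi_N$, the following holds whenever all $h_i\le\|\cdot\|$. Each $\phi_i$ is $1$-Lipschitz and vanishes at $u=\theta/\|\theta\|$. Each subgradient of $\Psi$ is the sum of
\begin{itemize}
\item a multiple of $\theta$ of norm at most $m$,
\item a vector in the span of the $\xi_i$ of norm at most $\beta\mu\sqrt N/2$, and
\item an element of $\frac\mu4\sum_i\partial h_i(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Xi$ be the matrix with columns $\xi_i$. Since $p\ge1600N^2\ell$, the Gaussian estimates show that
\[
\tfrac34\sqrt p\le\|\theta\|\le\tfrac54\sqrt p,\qquad
\|\Xi\|\le\tfrac74\sqrt p,\qquad
\min_i\ip{\xi_i}u\ge-\tfrac14\sqrt p,
\]
except with probability $(N+3)e^{-p/32}\le e^{-p/64}$. Then $\|y_i\|\le3$ and $\ip{y_i}u\ge\frac12$, which gives the first claim. A subgradient of $\Psi$ equals $-\frac\mu4\sum_it_iy_i$, for some $t\in[0,1]^N$, plus an element of $\frac\mu4\sum_i\partial h_i(0)$. Expanding $y_i$ gives the decomposition.
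\end{proof}

\begin{lemma}[Hardness of a Block]\label{lem:hard}
Let $x\in\R^p$ be the output of an $(\eps,\delta)$-DP algorithm whose input consists of the $Nb$ records of a block and other records independent of the block. Then $\Psi(x)\ge m/16$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $v=x/\|x\|$, with $v=e_1$ if $x=0$. Call group $i$ \emph{exposed} if $\ip{\xi_i}v>\sqrt{2\ell}$ or $h_i(v)<A/\sqrt p$. If the records of group $i$ are replaced by zeros, the output becomes independent of $(\xi_i,h_i)$, and this event has probability at most $2\delta$. Apply \eqref{eq:group} conditionally on all the variables that define the data, and then average. In the real run, group $i$ is exposed with probability at most $3be^{b\eps}\delta$. Since $Nb\le n\le\delta^{-1/1.1}$ and $e^{b\eps}\le e^{10}\delta^{-0.01}$, some group is exposed with probability at most $3e^{10}\delta^{0.08}$.

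Next consider $\psi=\beta\theta-\sum_i\xi_i$. It is jointly Gaussian with the $y_i$ and uncorrelated with each of them. It is therefore independent of the dataset, and so of $v$. Hence $\ip\psi v\sim\cN(0,N+\beta^2)$, and $\ip\psi v\le2\sqrt{N\ell}$ except with probability $\delta$.

For large $n$, with probability at least $0.9$ this inequality holds and no group is exposed. In that case $\bar y=\frac1N\sum_iy_i$ satisfies
\[
\sqrt p\,\ip{\bar y}v=\frac{\ip\psi v}\beta+\Big(\frac1\beta+\frac\beta N\Big)\sum_i\ip{\xi_i}v
\le(2+2\sqrt2)\frac{N\sqrt\ell}\beta\le\frac A8.
\]
Thus $h_i(x)\ge8\ip{\bar y}x$ for every $i$. If $\ip{\bar y}x\le\frac14$, then by Jensen's inequality the first terms of the $\phi_i$ contribute at least $m/16$ to $\Psi(x)$. Otherwise every $h_i(x)$ exceeds $2$, and the second terms contribute at least $m/4$.
\end{proof}

The next lemma collects all distant scales in a single block.

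\begin{lemma}[Hidden Seminorms]\label{lem:far}
Let $N\ge1$ and $\beta\in(0,1]$. Define $m$ and $A$ as above, and let $q=\lceil(24A)^2\rceil$. Suppose that
\[
m\le1,\qquad \beta m\le\sqrt N\,G_N,\qquad \sum_{j\ge2Nq}\frac{G_j}{\sqrt j}\ge34Am.
\]
Then $\Risk_{\eps,\delta}\ge m/20$.
\end{lemma}

\begin{proof}
The last hypothesis forces $d>2Nq\ge A^2$, so we may use a block with $p=d$. For $s\ge0$ put
\[
q_s=2^sq,\qquad \alpha_s=\min\{1,\sqrt N\,G_{2Nq_s}/m\},\qquad a_s=\alpha_s-\alpha_{s+1}\ge0.
\]
Only indices with $2Nq_s<d$ contribute below. Let $\Gamma_1,\dots,\Gamma_N$ be independent $\lfloor d/N\rfloor\times d$ standard Gaussian matrices, and let $\Gamma_{i,s}$ consist of the first $q_s$ rows of $\Gamma_i$. Define
\[
h_i(x)=\frac1{3\sqrt d}\sum_sa_s\|\Gamma_{i,s}x\|.
\]

\medskip\noindent
\textbf{Verifying \eqref{eq:seminorm}.} For a fixed unit vector $v$, we have $\|\Gamma_{i,s}v\|\ge\sqrt{q_s}/2$ for all $s$, except with probability $\sum_se^{-q_s/8}\le\delta$. By \eqref{eq:abel}, this implies $\sqrt d\,h_i(v)\ge\frac1{24}\sum_s\alpha_s\sqrt{q_s}$. If some $\alpha_s$ equals $1$, the right side is at least $\sqrt q/24\ge A$. Otherwise it equals
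\[
\frac1{24\sqrt2\,m}\sum_s\sqrt{2Nq_s}\,G_{2Nq_s}\ \ge\ \frac1{34m}\sum_{j\ge2Nq}\frac{G_j}{\sqrt j}\ \ge\ A,
\]
where we used \eqref{eq:condense}.

\medskip\noindent
\textbf{Verifying admissibility.} The matrix obtained by stacking the $\Gamma_i$ has norm at most $3\sqrt d$, except with probability $e^{-d/2}$. Assume this bound and the event of Lemma~\ref{lem:geometry}. Together they have probability at least $0.9$. Then $h_i\le\alpha_0\|\cdot\|\le\|\cdot\|$. So $F=\Psi$, and $F$ has minimum $0$ at a unit vector.

An element of $\frac\mu4\sum_i\partial h_i(0)$ has the form
\[
\sum_s\frac{\mu a_s}{12\sqrt d}\sum_i\Gamma_{i,s}^\top z_{i,s},\qquad\|z_{i,s}\|\le1.
\]
Its term of index $s$ has norm at most $\mu a_s\sqrt N/4=ma_s/(4\sqrt N)$, and lies in the span of the $Nq_s$ rows of $\Gamma_{1,s},\dots,\Gamma_{N,s}$. These spans increase with $s$, and $1+N+Nq_s\le2Nq_s$. Hence $F$ has layers
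\[
(1,m),\qquad\Big(N+1,\frac{\beta m}{2\sqrt N}\Big),\qquad\Big(2Nq_s,\frac{ma_s}{4\sqrt N}\Big)\quad(s\ge0).
\]
In \eqref{eq:layers}, the first layer never contributes. The second contributes only if $j\le N$, and then at most $G_N/2\le G_j/2$. The remaining layers telescope to at most $G_j/4$. The dataset is therefore admissible.

By Lemma~\ref{lem:hard}, with probability at least $0.8$ the dataset is admissible and the error is at least $m/16$. So some admissible dataset has expected error at least $m/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By \eqref{eq:condense}, $\Sigma_1\le3\Lambda$. Lemma~\ref{lem:width} gives $\omega(K_F;\nu)^2\le\nu^2+6\nu\Lambda$, and (a) follows from \eqref{eq:main}.

For (b), note that every term of the infinite sequence is positive, and that $b\le n$ because $\ell\le\eps n$. Take $N=\lfloor n/b\rfloor$ and $\beta=G_N$, so that $\frac12\le m\le1$. The numbers $N,A,q$ do not depend on $d$, and the series diverges. Hence the hypotheses of Lemma~\ref{lem:far} hold for all large $d$.
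\end{proof}

From now on, $r$, $k=k_*$, $p_s$ and $\gamma_s$ are as in \eqref{eq:rk} and \eqref{eq:scales}. Since $\sqrt k\asymp r/\nu$, we have
\begin{equation}\label{eq:mu}
\mu\asymp r\sqrt{\ell/k}.
\end{equation}

\begin{lemma}[Disjoint Blocks]\label{lem:near}
For each $\vartheta\in(0,1]$ there is $C_\vartheta$ such that the following holds when $k\ge C_\vartheta\ell$. Let $I$ be a set of $S\le\log_2(k/\ell)$ positive integers. If
\[
\sum_{s\in I}2^{s/2}\gamma_s\ge\vartheta r
\qquad\text{and}\qquad
\sqrt j\,G_j\ge r\sqrt S\quad\text{for all }j\in[k],
\]
then $\Risk_{\eps,\delta}\gtrsim_\vartheta r$.
\end{lemma}

\begin{proof}
We choose $\kappa\le\frac14$ small in terms of $\vartheta$, and then $C_\vartheta$ large in terms of $\kappa$. For $s\in I$, let $\Delta_s=\gamma_s-\gamma_{s'}$, where $s'$ is the next element of $I$. For the last element, let $\Delta_s=\gamma_s$. By \eqref{eq:abel}, $W:=\sum_{s\in I}2^{s/2}\Delta_s\ge\vartheta r/4$. Set
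\[
t_s=(2^{s/2}\Delta_s/W)^{1/2},\qquad N_s=\lfloor\kappa rt_s/\mu\rfloor,\qquad m_s=N_s\mu,\qquad N'=\sum_sN_s.
\]
Then $\sum_st_s^2=1$ and $\sum_st_s\le\sqrt S$. Using \eqref{eq:mu} and $S\le\log_2(k/\ell)$, we get
\begin{equation}\label{eq:budget}
\mu N'\le\kappa r\sqrt S\le\kappa G_1\le1,
\qquad
\sum_st_sm_s\ge\kappa r-\mu\sqrt S\ge\frac{\kappa r}2.
\end{equation}
In particular $1\le N'\lesssim\kappa\sqrt{Sk/\ell}$, so $N'\le k/4$. Discard the indices with $N_s=0$. Each remaining index has $\gamma_s>0$, and hence $p_s<d$.

\medskip\noindent
\textbf{The instance.} Give the remaining indices disjoint sets of $q_s=\lfloor p_s/4\rfloor$ coordinates. These sets fit in $\R^d$, since those up to index $s$ have total size at most $p_s/2$. On set $s$, place an independent block with $N_s$ groups, $\beta=1$ and $h_i=a_s\|\cdot\|$, where
\[
a_s=\frac{40N_s\sqrt\ell}{\sqrt{q_s}}\lesssim\kappa t_s2^{-s/2}.
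\]
Thus $a_s\le1$, and \eqref{eq:seminorm} holds. Replace each loss $\phi$ of this block by $x\mapsto t_s\phi(x_s/t_s)$, where $x_s$ is the restriction of $x$ to set $s$. This leaves the set of subgradients unchanged. By \eqref{eq:budget}, at most $n$ records are used.

\medskip\noindent
\textbf{Verifying admissibility.} Lemma~\ref{lem:geometry} holds for all blocks with probability at least $1-\sum_se^{-q_s/64}\ge0.9$. On that event, $F(x)=\sum_st_s\Psi_s(x_s/t_s)$ has minimum $0$ at a point of norm at most $1$.

The blocks are orthogonal, and there are at most $\min\{S,N'\}$ of them. So the first two parts of the subgradients in Lemma~\ref{lem:geometry} give layers $(S,\kappa r)$ and $(2N',\mu\sqrt{N'}/2)$. By \eqref{eq:budget} and the hypothesis on $G_j$,
\[
\kappa r\le\kappa G_S,\qquad
\frac{\mu\sqrt{N'}}2\le\frac{\kappa r\sqrt S}{2\sqrt{N'}}\le\kappa G_{2N'}.
\]
The third part for block $s$ lies in its coordinate set and has norm at most
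\[
m_sa_s/4\lesssim\kappa^2rt_s^22^{-s/2}=\kappa^2r\Delta_s/W\le4\kappa^2\Delta_s/\vartheta.
\]
Since $2N'+p_s/2\le p_s$, for small $\kappa$ it gives a layer $(p_s,\Delta_s/2)$. The sum $\sum_{s\in I:\,p_s>j}\Delta_s$ telescopes to at most $G_j$. So the left side of \eqref{eq:layers} is at most $(2\kappa+\frac12)G_j\le G_j$, and the dataset is admissible.

\medskip\noindent
\textbf{Bounding the risk.} Rescaling records one at a time and post-processing the output both preserve privacy. So Lemma~\ref{lem:hard} applies to each block, with output $x_s/t_s$. For each $s$, with probability at least $0.8$ the dataset is admissible and $\Psi_s(x_s/t_s)\ge m_s/16$. All $\Psi_s$ are nonnegative, so $\Risk_{\eps,\delta}\ge\frac1{20}\sum_st_sm_s\ge\kappa r/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The upper bound follows from Theorem~\ref{thm:erm}, or by returning $0$. For the lower bound, let $I=\{s\ge1:2^s\le k/\ell\}$. By \eqref{eq:scales}, either the \emph{near} scales $s\in I$ or the \emph{distant} scales $s\notin I$ contribute at least $r/4$ to $\sum_s2^{s/2}\gamma_s$.

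\medskip\noindent
\textbf{Distant scales.} Suppose that they contribute at least $r/4$, and that $\sqrt j\,G_j\ge r$ for all $j\in[k]$. By \eqref{eq:condense},
\[
\sum_{j>k^2/(4\ell)}\frac{G_j}{\sqrt j}\ge\frac12\sum_{s\notin I}\sqrt{p_s}\,G_{p_s}\ge\frac{r\sqrt k}{12}.
\]
Take $\beta=1$ and $N=\lfloor\kappa r/\mu\rfloor$, with $\kappa$ a small constant and $C$ large in terms of $\kappa$. By \eqref{eq:mu}, $N\asymp\kappa\sqrt{k/\ell}$, $m\asymp\kappa r$ and $A\asymp\kappa\sqrt k$. Hence $N\le k$ and $m\le r\le\sqrt N\,G_N$. Also $2Nq\lesssim\kappa^3k\sqrt{k/\ell}$ and $Am\lesssim\kappa^2r\sqrt k$. For small $\kappa$, these give $2Nq\le k^2/(4\ell)$ and $34Am\le r\sqrt k/12$. Lemma~\ref{lem:far} now yields $\Risk_{\eps,\delta}\gtrsim r$.

\medskip\noindent
\textbf{Case (i).} If the distant scales contribute at least $r/4$, use the preceding paragraph. Otherwise apply Lemma~\ref{lem:near} to $I$ with $\vartheta=\frac14$.

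\medskip\noindent
\textbf{Case (ii) with $c=\frac12$.} Here $\sqrt j\,G_j=1\ge r$ for $j\in[k]$, so distant scales are handled as above. Suppose that the near scales contribute at least $r/4$. Each of them contributes at most $\sqrt{2/k}$. Hence $r\sqrt{|I|}\le6(\log_2k)^{3/2}/\sqrt k\le1$ for large $k$, and Lemma~\ref{lem:near} applies.

\medskip\noindent
\textbf{Case (ii) with $c\ne\frac12$.} Either some $\gamma_s$ equals $r$, or the nonzero terms in \eqref{eq:scales} form a geometric progression with ratio $2^{1/2-c}\ne1$. In both cases a single term is $\gtrsim_cr$. We apply Lemma~\ref{lem:near} to that one scale, which requires $\sqrt j\,G_j\ge r$ for $j\in[k]$. If $c<\frac12$, then $\sqrt j\,G_j\ge1\ge r$. If $c>\frac12$, then $\sqrt j\,G_j\ge\sqrt k\,G_k\gtrsim_c\sqrt k\,\Sigma_k\ge r\sqrt k/2$, which suffices when $C$ is large.
\end{proof}

\section{Examples}\label{sec:examples}

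The following examples show what \eqref{eq:main} gives beyond restricted Lipschitz continuity. In both we assume $\tau\le1$.

\subsection{Gradients That Are Sparse in an Unknown Basis}

Suppose that in some orthonormal basis, possibly depending on the data, every subgradient of $F$ has $\ell_1$-norm at most $L$, where $L\ge G$. In that basis, for $g\in K_F$ and $t\ge0$,
\[
2\nu\ip Zg-\|g\|^2\le2\nu tL+\nu^2\sum_i(|Z_i|-t)_+^2,
\qquad
\E(|Z_i|-t)_+^2\le e^{-t^2/2}.
\]
Taking $t^2=2\log(e+\nu d/L)$ gives $\omega(K_F;\nu)^2\le4\nu L\sqrt{\log(e+\nu d/L)}$. So DP-SGD has excess empirical risk
\[
\lesssim D\sqrt{\nu L}\,\log^{1/4}(e+\nu d/L).
\]
Ghazi et al.\ \cite{GGK24} obtain this rate with $\log d$ as the logarithm. They assume that the individual gradients are sparse, or $\ell_1$-bounded, in a known basis, and they use algorithms designed for that structure. Their results also cover constrained problems, which ours do not.

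For a concrete comparison with \eqref{eq:old}, take $f_j(x)=G\|x-z_j\|_\infty$, so that $L=G$. Every vector $Ge_i$ is a gradient of $F$ at some distant point. Since $\sum_i\|(I-P_k)e_i\|^2=d-k$, this forces $G_k\ge G\sqrt{1-k/d}$. The right side of \eqref{eq:old} is then $\gtrsim GD\min\{1,\tau\sqrt d\}$, which is vacuous once $d\ge\tau^{-2}$. Our bound tends to zero as long as $\log d=o(\tau^{-2})$.

\subsection{Losses with No Common Subspace}

We have $K_F\subseteq\frac1n\sum_jK_{f_j}$, and Gaussian width is additive under Minkowski sums. Hence
\[
\omega(K_F;\nu)^2\le\frac{2\nu}n\sum_jw(K_{f_j}).
\]
Suppose that each $f_j$ is restricted Lipschitz with coefficients $\{G_k\}$, using \emph{its own} projections. Lemma~\ref{lem:width} gives $w(K_{f_j})\le G+3\Lambda$, where $\Lambda=\sum_{k\ge1}G_k/\sqrt k$. The excess empirical risk is therefore $\lesssim D\sqrt{\nu(G+\Lambda)}$. Generalized linear models have $\Lambda=0$. For them we recover the rate $GD\sqrt\tau$, whose dependence on $\eps n$ is known from Arora et al.\ \cite{ABG22}.

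\section{Related Work}

Dimension-independent bounds for unconstrained private learning were first proved for generalized linear models and for gradients of exactly low rank \cite{JT14,SSTT21,KRRT21,ABG22}. The closest work to ours is \cite{LLH22}, from which we take the restricted Lipschitz model, the dyadic decomposition and the optimality question. Lee, Liu and Lu \cite{LLL24} later showed that a regularized exponential mechanism attains error $D\nu\sqrt k$ from function values alone, when the individual losses satisfy $G_k\le G/(\eps n\sqrt d)$. Since $\Sigma_k\lesssim G_k\sqrt{d/k}$, Theorem~\ref{thm:erm} gives that rate, using gradients, already when $G_k\lesssim\nu k/\sqrt d$. Their unconstrained lower bound concerns full-rank gradients without decay. For smooth losses, Ma, Marinov and Zhang \cite{MMZ22} replace the dimension by the trace of the Hessian.

Gaussian complexities have appeared in privacy in other roles. They govern the projection mechanism for linear queries \cite{NTZ13}, and constrained optimization through the width of the \emph{constraint} set \cite{TTZ14}. Zhou, Wu and Banerjee \cite{ZWB21} use a chaining complexity of the gradients to control a subspace estimated from public data. Our bound needs neither a projection nor public data. The offset width is a Gaussian version of the offset complexity of \cite{LRS15}, and is closely related to the localized width of \cite{Cha14}.

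The proof of Theorem~\ref{thm:zcdp} is a continuous form of the packing method for zCDP \cite{BS16}. Lemma~\ref{lem:hard} builds on fingerprinting \cite{BUV14,DSS15}, on its Bayesian form with conjugate priors (see, for example, \cite{Nar23}), and on the replication of records by which Steinke and Ullman \cite{SU16} gain the factor $\sqrt{\log(1/\delta)}$. Lower bounds for very weakly accurate algorithms appear in \cite{PTU24}. In work on mean estimation, Gaucher et al.\ \cite{GLS26} also use the principle that a private vector correlated with hidden directions must be long. Hard instances on disjoint coordinates are used in \cite{GGK24}, and random penalties specific to each example appear in the non-private construction of \cite{SSSS09}.

\section{Conclusion}

Keeping one usually discarded term in the analysis of SGD shows that the offset Gaussian width of the gradients bounds the cost of privacy. This strengthens the theorems of \cite{LLH22} with a simpler algorithm. Our lower bounds show that the new empirical rate is optimal for every coefficient sequence under zCDP, and for power laws and regular sequences under $(\eps,\delta)$-DP. They also identify convergence of $\sum_kG_k/\sqrt k$ as the exact condition for dimension-independence.

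Two questions remain open. Under $(\eps,\delta)$-DP, we determine the threshold for all sequences, but the exact rate only under the hypotheses of Theorem~\ref{thm:approx}. These can fail for a sequence that drops abruptly to a very low, flat tail. Also, our lower bounds concern empirical risk, and we do not determine whether the privacy term in Theorem~\ref{thm:sco} is optimal.

\begin{thebibliography}{GGK+24}\small
\bibitem[ABG+22]{ABG22} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
\bibitem[ACG+16]{ACG16} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem[BE02]{BE02} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem[BFGT20]{BFGT20} R. Bassily, V. Feldman, C. Guzm\'an, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
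\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem[BST14]{BST14} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem[Cha14]{Cha14} S. Chatterjee. A new perspective on least squares under convex constraint. Annals of Statistics, 2014.
\bibitem[DS01]{DS01} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[DSS+15]{DSS15} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
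\bibitem[GGK+24]{GGK24} B. Ghazi, C. Guzm\'an, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
\bibitem[GLS+26]{GLS26} R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
\bibitem[JT14]{JT14} P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
\bibitem[KLL21]{KLL21} J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS, 2021.
\bibitem[KRRT21]{KRRT21} P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570.
\bibitem[LLH+22]{LLH22} X. Li, D. Liu, T. Hashimoto, H. A. Inan, J. Kulkarni, Y. T. Lee, A. Guha Thakurta. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022. arXiv:2207.00160.
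\bibitem[LLL24]{LLL24} Y. T. Lee, D. Liu, Z. Lu. The power of sampling: dimension-free risk bounds in private ERM. arXiv:2105.13637.
\bibitem[LM00]{LM00} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
\bibitem[LRS15]{LRS15} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
\bibitem[LTLH22]{LTLH22} X. Li, F. Tram\`er, P. Liang, T. Hashimoto. Large language models can be strong differentially private learners. ICLR, 2022.
\bibitem[MMZ22]{MMZ22} Y.-A. Ma, T. V. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836.
\bibitem[Nar23]{Nar23} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
\bibitem[NTZ13]{NTZ13} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
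\bibitem[PTU24]{PTU24} N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
\bibitem[SCS13]{SCS13} S. Song, K. Chaudhuri, A. Sarwate. Stochastic gradient descent with differentially private updates. GlobalSIP, 2013.
\bibitem[SSSS09]{SSSS09} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem[SSTT21]{SSTT21} S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
\bibitem[SU16]{SU16} T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality 7(2). arXiv:1501.06095.
\bibitem[TTZ14]{TTZ14} K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.
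\bibitem[ZWB21]{ZWB21} Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR, 2021.
\end{thebibliography}

\end{document}
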